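# Walkman Revisited: A Short Convergence Proof without Mixing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walkman is a decentralized algorithm of Mao, Yuan, Hu, Gu, Sayed, and Yin in which a token follows a random walk and each visited agent takes one ADMM step. Their main theorem says that, for smooth local functions and a semiconvex regularizer, its limit points are almost surely consensual and stationary.

The original proof uses two Lyapunov functions, the cover and last-visit times of the walk, a mixing-time estimate, and the Borel–Cantelli lemma.

We prove the same theorem from two elementary facts. First, one function of the current iterate decreases at every step of both versions of the algorithm. Second, square summability passes from an agent to its in-neighbors through a single transition of the walk. The proof covers the full original parameter range and also applies to periodic walks. The sublinear rate extends to arbitrary initial points.

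## I. Introduction

Let $n$ agents form the vertex set $V=\{1,\dots,n\}$ of a directed graph. Agent $i$ knows a function $f_i$, all agents know a regularizer $r$, and their common task is

$$
\operatorname*{minimize}_{x\in\mathbb R^p}\quad \Phi(x):=r(x)+\frac1n\sum_{i=1}^n f_i(x). \tag{1}
$$

None of these functions has to be convex. The Walkman algorithm [1] addresses (1) by sending one vector over one edge per iteration. The receiving agent takes either a proximal step or a gradient step. The main convergence result, [1, Theorem 1], states that in both cases the limit points are almost surely stationary for (1). Our purpose is to give a simpler proof of it.

### A. The literature

One line of work analyzes nonconvex ADMM through the descent of its augmented Lagrangian [2], [3]. For consensus problems, Hong, Luo, and Razaviyayn [2] allow agents to be selected in an essentially cyclic order, or with probabilities bounded away from zero. Latafat, Themelis, and Patrinos [4] treat Finito/MISO under similar rules: they prove descent on every sample path and deduce that the residuals are square summable. We follow that general plan. Yang [5, Lemma 5] transfers summability from selected iterations to all iterations when the conditional probability of selection is bounded below. A random walk generally satisfies none of these sampling conditions, since only a neighbor can be activated next.

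A second line of work waits for the walk to mix and bounds the movement of the iterates in the meantime. This is the method of [1] and of Markov chain block coordinate descent [6]. The later random-walk ADMM of Parsons et al. [7] retains the Lyapunov functions, visit times, and mixing times of [1].

A third line replaces mixing times by hitting and return times. Even [8] does this for an averaged gradient method, and Powell and Lyu [9] for incremental surrogate minimization. The almost sure stationarity result in [9] is for a variant with a shrinking search radius. These results concern algorithms other than Walkman.

### B. Contribution

Two changes shorten the proof.

The first is to add the mean squared mismatch between the multipliers and the local gradients to the augmented Lagrangian. The resulting function has no memory. It satisfies the same descent inequality for both local steps, from the first iteration on.

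The second concerns inactive agents. The residual of agent $j$ is square summable over the times when the token is at $j$. A one-line inequality shows that it is then square summable, in expectation, over the times when the token is at an in-neighbor of $j$. Connectivity extends this to all times. Table I compares the two proofs.

| | Proof in [1] | This paper |
|---|---|---|
| Lyapunov functions | two, one involving last-visit times | one, without memory |
| Descent holds | after the cover time | at every iteration |
| Property of the walk | mixing-time bound | one transition, and connectivity |
| Almost sure limit | subsubsequences and Borel–Cantelli | a series with finite mean is finite |
| Supporting lemmas | seven | two |

*Table I. Ingredients of the two proofs of Theorem 1.*

### C. Discussion

Write $i_k$ for the agent that is active at iteration $k$.

**Assumption 1.** The sequence $(i_k)_{k\ge0}$ is an irreducible Markov chain on $V$ with transition matrix $\mathbf P=(P_{ij})$ and any initial distribution.

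Aperiodicity, which is also assumed in [1], will not be needed. We obtain a single event of probability one on which *all* limit points are stationary. This avoids a delicate step in [1], where a lemma proved for fixed index sequences is applied to a convergent subsequence, whose indices can depend on the sample path.

Several ingredients are borrowed. The expansion of the augmented Lagrangian in Appendix A is the standard one from [2] and [1]. Our mismatch term was suggested by the memory term in the second Lyapunov function of [1], which bounds it once every agent has been visited. The induction along a path in Lemma 2 is modeled on the textbook proof that recurrence is a class property. The explicit constant in Theorem 2 uses the look-ahead argument of [1], [6], which plays no part in Theorem 1. No convergence result or lemma from these papers is assumed. We do not revisit the separate least-squares analysis of [1].

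Below, §II recalls the algorithm, §III proves convergence, and §IV concludes. The complete proof of the main theorem consists of §III, through Theorem 1, and Appendix A.

## II. Derivation of Walkman

Give each agent a copy $y_i$ of $x$ and a multiplier $z_i$ for the constraint $x=y_i$. Collect all variables in $w=(x,y_1,\dots,y_n,z_1,\dots,z_n)$. For $\beta>0$, the augmented Lagrangian is

$$
L_\beta(w):=r(x)+\frac1n\sum_{i=1}^n\ell_i(x,y_i,z_i),\qquad
\ell_i(x,y,z):=f_i(y)+\langle z,x-y\rangle+\frac\beta2\|x-y\|^2 . \tag{2}
$$

Walkman is ADMM for (2) with only one pair $(y_i,z_i)$ updated at a time. Let $\operatorname{prox}_{h/\beta}(v)$ denote the minimizer of $h+\frac\beta2\|\cdot-v\|^2$.

**Algorithm 1: Walkman [1].** For $k=0,1,\dots$, agent $i=i_k$ computes

$$
x^{k+1}=\operatorname{prox}_{r/\beta}(\bar x^{k+1}),\qquad \bar x^{k+1}:=\frac1n\sum_{j=1}^n\Big(y_j^k-\frac{z_j^k}\beta\Big), \tag{3a}
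$$

then, according to the version in use, one of

$$
y_i^{k+1}=\operatorname{prox}_{f_i/\beta}\big(x^{k+1}+z_i^k/\beta\big), \tag{3b}
$$

$$
y_i^{k+1}=x^{k+1}+\big(z_i^k-\nabla f_i(y_i^k)\big)/\beta, \tag{3b'}
$$

and finally

$$
z_i^{k+1}=z_i^k+\beta(x^{k+1}-y_i^{k+1}). \tag{3c}
$$

The other agents keep their variables.

The average $\bar x^{k+1}$ is the token. Only one of its terms changes per iteration, so the active agent can maintain it. In [1] the initial values are chosen to make $\bar x^1=0$. We allow any fixed $y_i^0,z_i^0$. The point $x^0$ is never used by the algorithm, and we choose it with $r(x^0)<\infty$. Thus $w^{k+1}$ is a function of $i_0,\dots,i_k$.

Combining (3c) with the optimality condition of (3b), or directly with (3b'), gives for $i=i_k$

$$
z_i^{k+1}=\begin{cases}\nabla f_i(y_i^{k+1})&\text{under (3b)},\\ \nabla f_i(y_i^{k})&\text{under (3b')}.\end{cases} \tag{4}
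$$

## III. Convergence

The hypotheses on the functions are those of [1].

**Assumption 2.** The objective $\Phi$ is coercive and has a finite lower bound $\underline f$.

**Assumption 3.** Every $f_i$ has an $L$-Lipschitz gradient. In particular,

$$
|f_i(v)-f_i(y)-\langle\nabla f_i(y),v-y\rangle|\le\tfrac L2\|v-y\|^2\quad\text{for all }v,y. \tag{5}
$$

**Assumption 4.** The function $r:\mathbb R^p\to(-\infty,+\infty]$ is proper and lower semicontinuous, and $r+\frac\gamma2\|\cdot\|^2$ is convex. For such a function, $d\in\partial r(x)$ is equivalent to

$$
r(v)\ge r(x)+\langle d,v-x\rangle-\tfrac\gamma2\|v-x\|^2\quad\text{for all }v. \tag{6}
$$

As in [1], the parameter satisfies

$$
\beta>\max\{\gamma,\,2L+2\}\ \text{ under (3b)},\qquad
\beta>\max\{\gamma,\,2L^2+L+2\}\ \text{ under (3b')}. \tag{7}
$$

The proximal subproblems are then strongly convex, so the iterates are well defined.

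Our Lyapunov function is

$$
\Psi(w):=L_\beta(w)+\frac1n\sum_{j=1}^n\|z_j-\nabla f_j(y_j)\|^2 .
$$

Its descent controls the step lengths $\Delta_k:=\|w^{k+1}-w^k\|$, whatever the order of the visits.

**Lemma 1.** *Suppose that Assumptions 2–4 and (7) hold. For every sequence of agents $(i_k)$, the iterates $(w^k)$ are bounded and*

$$
\sum_{k\ge0}\Delta_k^2\le c\,n\,\big(\Psi(w^0)-\underline f\big),\qquad c:=\max\Big\{\frac2{\beta-\gamma},\,L^2+3\Big\}.
$$

Appendix A contains the computation. The next lemma is all that we need to know about the walk.

**Lemma 2.** *Suppose that Assumption 1 holds. Let $a^k$ be a random vector determined by $i_0,\dots,i_k$, and set*

$$
D:=\sum_{k\ge0}\mathbb E\|a^{k+1}-a^k\|^2,\qquad
S_i:=\sum_{k\ge0}\mathbb E\big[\|a^k\|^2\,\mathbf 1_{\{i_k=i\}}\big].
$$

*If $D<\infty$ and $S_j<\infty$ for one agent $j$, then $\sum_k\mathbb E\|a^k\|^2<\infty$.*

*Proof.* For any agents $i$ and $l$, the Markov property and the inequality $\|a^k\|^2\le2\|a^{k+1}\|^2+2\|a^{k+1}-a^k\|^2$ give

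$$
P_{il}\,S_i=\sum_{k\ge0}\mathbb E\big[\|a^k\|^2\,\mathbf 1_{\{i_k=i,\ i_{k+1}=l\}}\big]\le 2S_l+2D .
$$

So $S_l<\infty$ implies $S_i<\infty$ whenever $P_{il}>0$. Every agent has a path to $j$ along such edges. Hence every $S_i$ is finite, and so is $\sum_iS_i=\sum_k\mathbb E\|a^k\|^2$. ∎

**Theorem 1** (cf. [1, Theorem 1]). *Suppose that Assumptions 1–4 and (7) hold, and run Walkman with (3b) or with (3b'). Its iterates are bounded. With probability one, every limit point $w^*$ satisfies $y_j^*=x^*$ and $z_j^*=\nabla f_j(x^*)$ for all $j$, and*

$$
0\in\partial r(x^*)+\frac1n\sum_{j=1}^n\nabla f_j(x^*). \tag{8}
$$

*When $\Phi$ is convex, every such $x^*$ minimizes it.*

*Proof.* Boundedness is part of Lemma 1. Define the residual of agent $j$ by

$$
R_j(w):=\big(x-y_j,\ z_j-\nabla f_j(y_j)\big).
$$

With $\kappa:=L+3$, we have

$$
\|R_j(w^{k+1})-R_j(w^k)\|\le\kappa\Delta_k\ \text{ for all }j,\qquad
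\|R_{i_k}(w^{k+1})\|\le\kappa\Delta_k . \tag{9}
$$

The first bound holds because $R_j$ is $\kappa$-Lipschitz. For the second, the two components of $R_{i_k}(w^{k+1})$ have norms at most $\Delta_k/\beta$ and $L\Delta_k$, by (3c) and (4).

Fix $j$ and take $a^k=R_j(w^{k+1})$ in Lemma 2. By (9), both $D$ and $S_j$ are at most $\kappa^2\sum_k\mathbb E\Delta_k^2$, which is finite by Lemma 1. Therefore

$$
\mathbb E\sum_{k\ge0}\sum_{j=1}^n\|R_j(w^{k+1})\|^2<\infty . \tag{10}
$$

The series is thus finite almost surely, and then $R_j(w^k)\to0$ for every $j$.

Fix a sample path on which this happens, and let $w^{k_s}\to w^*$ be any convergent subsequence. By continuity $R_j(w^*)=0$, that is, $y_j^*=x^*$ and $z_j^*=\nabla f_j(x^*)$. The optimality condition of (3a) is

$$
d^k:=\beta(\bar x^{k+1}-x^{k+1})\in\partial r(x^{k+1}). \tag{11}
$$

Since $\Delta_k\to0$, we have $x^{k_s+1}\to x^*$, and hence $d^{k_s}\to-\frac1n\sum_j\nabla f_j(x^*)$. Inequality (6) passes to the limit because $r$ is lower semicontinuous. This proves (8).

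Finally, (8), (6), and (5) give $\Phi(v)\ge\Phi(x^*)-\frac{\gamma+L}2\|v-x^*\|^2$ for all $v$. If $\Phi$ is convex, applying this at $x^*+t(v-x^*)$ with $0<t<1$ yields $\Phi(v)-\Phi(x^*)\ge-t\frac{\gamma+L}2\|v-x^*\|^2$. Letting $t\downarrow0$ shows that $x^*$ is a minimizer. ∎

The same estimates give a rate from any starting point.

**Theorem 2.** *Under the hypotheses of Theorem 1, there are $g^k\in\partial L_\beta(w^{k+1})$ with $\min_{k\le K}\mathbb E\|g^k\|^2=o(1/K)$. If all entries of $\mathbf P^\tau$ are at least $\eta>0$ for some integer $\tau\ge1$, then also*

$$
\min_{k\le K}\mathbb E\|g^k\|^2\le\frac{C\,\tau^2}{n\,\eta\,K}\big(\Psi(w^0)-\underline f\big)\quad\text{for all }K\ge1,
$$

*where $C$ depends only on $\beta$, $L$, and $\gamma$.*

This is proved in Appendix B. The initialization in [1, Theorem 2] has $z_j^0=\nabla f_j(y_j^0)$, so that $\Psi(w^0)=L_\beta(w^0)$. That theorem follows on taking, in the notation of [1], $\tau=\tau(\delta)$ and $\eta=(1-\delta)\pi_*$.

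## IV. Conclusion

The convergence of Walkman follows from one deterministic descent inequality and one inequality per edge of the transition graph. Mixing estimates serve to quantify the rate, but almost sure stationarity needs only irreducibility. Lemma 2 is not specific to ADMM. It applies to any method driven by the walk whose residuals obey (9) and whose steps are square summable in expectation.

## Appendix A: Proof of Lemma 1

*Lower bound.* Both cases of (7) give $\beta\ge L+2$. For any $x,y,z$, put $e=z-\nabla f_j(y)$. By (5),

$$
\ell_j(x,y,z)+\|e\|^2\ \ge\ f_j(x)+\tfrac{\beta-L}2\|x-y\|^2+\langle e,x-y\rangle+\|e\|^2\ \ge\ f_j(x)+\tfrac12\big(\|x-y\|^2+\|e\|^2\big).
$$

Averaging over the agents gives

$$
\Psi(w)\ge\Phi(x)+\frac1{2n}\sum_{j=1}^n\big(\|x-y_j\|^2+\|z_j-\nabla f_j(y_j)\|^2\big)\ge\underline f. \tag{12}
$$

*Descent.* With the local variables fixed at iteration $k$, the function $\Psi$ equals $r(x)+\frac\beta2\|x-\bar x^{k+1}\|^2$ up to a constant. This is $(\beta-\gamma)$-strongly convex and is minimized at $x^{k+1}$. So step (3a) lowers $\Psi$ by at least $\frac{\beta-\gamma}2\|x^{k+1}-x^k\|^2$.

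For the local update, omit the index $i_k$ and write $x=x^{k+1}$. Let $y$, $z$, and $e=z-\nabla f(y)$ be the values before the update, and $y^+,z^+,e^+$ the values after it. Put $u=y^+-y$ and $s=z^+-z$. By (3c), $x-y^+=s/\beta$ and $x-y=u+s/\beta$. Substituting these and $z=z^+-s$ into (2) gives

$$
\ell(x,y,z)-\ell(x,y^+,z^+)=\big[f(y)-f(y^+)+\langle z^+,u\rangle\big]+\frac\beta2\|u\|^2-\frac1\beta\|s\|^2 .
$$

By (4), $z^+$ is the gradient of $f$ at $y^+$ or at $y$. In either case (5) bounds the bracket below by $-\frac L2\|u\|^2$. The local update therefore lowers $\Psi$ by at least $Q/n$, where

$$
Q:=\frac{\beta-L}2\|u\|^2-\frac1\beta\|s\|^2+\|e\|^2-\|e^+\|^2 .
$$

- Under (3b), $e^+=0$ and $s=\nabla f(y^+)-\nabla f(y)-e$. By Cauchy–Schwarz, $\|s\|^2\le(L\|u\|+\|e\|)^2\le(L+1)(L\|u\|^2+\|e\|^2)$. Since $L+1\le\beta/2$, we get $Q\ge\frac{\beta-2L}2\|u\|^2+\frac12\|e\|^2$.
- Under (3b'), $s=-e$ and $\|e^+\|\le L\|u\|$. Hence $Q\ge\big(\frac{\beta-L}2-L^2\big)\|u\|^2+\big(1-\frac1\beta\big)\|e\|^2$.

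In both cases (7) gives $Q\ge\|u\|^2+\frac12\|e\|^2$. In both cases, too, $\|s\|^2\le(L\|u\|+\|e\|)^2\le(L^2+2)Q$ by Cauchy–Schwarz. Consequently

$$
\Delta_k^2=\|x^{k+1}-x^k\|^2+\|u\|^2+\|s\|^2\le\|x^{k+1}-x^k\|^2+(L^2+3)Q\le c\,n\,\big(\Psi(w^k)-\Psi(w^{k+1})\big).
$$

Summing over $k$ and using (12) proves the bound on $\sum_k\Delta_k^2$.

*Boundedness.* Since $\Psi(w^k)\le\Psi(w^0)$, inequality (12) bounds $\Phi(x^k)$, $\|x^k-y_j^k\|$, and $\|z_j^k-\nabla f_j(y_j^k)\|$. Coercivity then bounds $x^k$, and bounds on $y_j^k$ and $z_j^k$ follow in turn. ∎

## Appendix B: Proof of Theorem 2

Let $g^k$ be the gradient of the smooth function $L_\beta-r$ at $w^{k+1}$, with the subgradient $d^k$ from (11) added to its $x$-component. Then $g^k\in\partial L_\beta(w^{k+1})$. With $u$ and $s$ as in Appendix A, and the other variables evaluated at $w^{k+1}$,

$$
n\,g_x^k=s-\beta u,\qquad n\,g_{y_j}^k=\nabla f_j(y_j)-z_j-\beta(x-y_j),\qquad n\,g_{z_j}^k=x-y_j .
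$$

By Cauchy–Schwarz,

$$
n^2\|g^k\|^2\le(\beta^2+2)\Big(\Delta_k^2+\sum_{j=1}^n\|R_j(w^{k+1})\|^2\Big). \tag{13}
$$

Lemma 1 and (10) now give $\sum_k\mathbb E\|g^k\|^2<\infty$. Hence

$$
\min_{k\le K}\mathbb E\|g^k\|^2\le\frac2K\sum_{k\ge K/2}\mathbb E\|g^k\|^2=o(1/K).
$$

For the explicit bound we look $\tau$ steps ahead, as in [1], [6]. By (9) and the triangle inequality,

$$
\|R_{i_{k+\tau}}(w^{k+1})\|\le2\kappa\sum_{t=k+1}^{k+\tau}\Delta_t .
$$

Given $i_0,\dots,i_k$, the agent $i_{k+\tau}$ equals each $j$ with probability at least $\eta$. Therefore

$$
\eta\sum_{j=1}^n\mathbb E\|R_j(w^{k+1})\|^2\le\mathbb E\|R_{i_{k+\tau}}(w^{k+1})\|^2\le4\kappa^2\tau\sum_{t=k+1}^{k+\tau}\mathbb E\Delta_t^2 .
$$

Sum over $k$, and use (13), Lemma 1, and $\tau^2/\eta\ge1$. The result is

$$
\sum_{k\ge0}\mathbb E\|g^k\|^2\le\frac{C\tau^2}{n\eta}\big(\Psi(w^0)-\underline f\big),\qquad C:=c\,(\beta^2+2)(1+4\kappa^2).
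$$

The minimum over $k\le K$ is at most $1/K$ times this sum. ∎
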